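\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\C{\mathcal{C}}
\def\phat{\widehat{p}}
\def\qhat{\widehat{q}}
\def\one{\mathbf{1}}

\title{Universality of the Minimum Volume Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverting the exact multinomial test gives the confidence sets of least average volume. Prior work \cite{lin22} showed that these \emph{minimum volume confidence sets} can be disconnected, characterized them numerically for three categories, and left larger alphabets open. This paper shows that, once the alphabet is unrestricted, their components obey no constraint on homotopy type. Every finite connected simplicial complex is homotopy equivalent to a component of a minimum volume confidence set. The projection of a component onto its first few coordinates can be made to approximate, up to scale, any prescribed connected shape. This happens at confidence levels in any given interval, and for the simplest data, in which all samples fall in one category. As consequences, no algorithm decides whether a given component is simply connected, and the examples cannot be avoided by choosing another nested family of confidence sets of minimum volume.
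\end{abstract}

\section{Introduction}
A confidence set is easiest to use when its geometry is simple. To compare two outcomes in an A/B test, or to pick an optimistic parameter in a learning algorithm, one searches over the set, and the search relies on convexity or a similar property. For categorical data, the smallest confidence sets come with no such guarantee.

These sets go back to Sterne \cite{sterne}, who accepted the most likely outcomes under each binomial parameter. Chafa\"i and Concordet \cite{chafai} gave the multinomial version, and Malloy, Tripathy and Nowak \cite{malloy} proved that it minimizes the average volume. With two categories, the geometry of these minimum volume confidence sets (MVCs) is well understood. The exact $p$-value is discontinuous and need not be unimodal, so an MVC may consist of several intervals \cite{thulin,dumbgen}. Crow \cite{crow} modified the construction to obtain intervals of the same total length, but his intervals are not nested as the confidence level varies \cite{thulin}.

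Lin, Li, Pimentel-Alarc\'on and Malloy \cite{lin22} studied the geometry for $k\ge3$ categories. They divided the simplex into regions on which the $p$-value is continuous, and observed that the walls become hyperplanes in logarithmic coordinates. They exhibited a disconnected MVC with $k=3$ and four samples, all in one category. They also covered the continuity regions numerically for $k=3$, and named the lower dimensional faces as the obstacle for larger $k$. A sequel \cite{lin26} tests two MVCs for intersection, up to a tolerance, without describing either set. These results leave room for a structure theorem. Each continuity region is convex in log-odds coordinates, so one might hope that the components of an MVC are topologically simple. We know of no published result on their homotopy types.

This paper shows that every finite connected homotopy type occurs. We realize a chosen polytope as a face of a continuity region. The $p$-value decreases as one leaves this face, while along the face it is nearly a round paraboloid. At a suitable level, an isolated piece of the MVC therefore looks like the polytope with a ball removed, and such a set can have any topology. The statement is in the spirit of Mn\"ev's universality theorem \cite{mnev}, which the proof does not use. The main work is to control exactly which outcomes are as likely as the observed one.

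The construction has two limits. The alphabet and the sample size are large, and we do not estimate them. Also, each shape is obtained on a dense open set of confidence levels, and we do not show that this set contains a level specified in advance.

\section{Notation and Basic Definitions}
We follow the notation of \cite{lin22}. The probability simplex on $k$ categories is $\Delta_k$, and $\Delta_{k,n}$ is the set of empirical distributions of $n$ samples. The probability of the outcome $\phat\in\Delta_{k,n}$ under the parameter $p\in\Delta_k$ is $\PP_p(\phat)$. For a vector $y$ of nonnegative integers, $|y|=\sum_jy_j$ and $y!=\prod_jy_j!$. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a unit coordinate vector and $\one$ for a vector of ones.

\begin{defi}(Confidence set)
A map $\C_\alpha$ from $\Delta_{k,n}$ to measurable subsets of $\Delta_k$ is a confidence set at level $1-\alpha$ if $\PP_p(p\in\C_\alpha(\phat))\ge1-\alpha$ for all $p$.
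\end{defi}

\begin{defi}($p$-value; MVC)
The exact $p$-value and the MVC of an outcome $\phat$ are
\begin{align*}
\rho_{\phat}(p)&=\sum_{\qhat:\ \PP_p(\qhat)\le\PP_p(\phat)}\PP_p(\qhat),\\
\C^\star_\alpha(\phat)&=\{p\in\Delta_k:\rho_{\phat}(p)\ge\alpha\}.
\end{align*}
\end{defi}

The MVCs minimize $\sum_{\phat}\mathrm{vol}\,\C_\alpha(\phat)$ among confidence sets at level $1-\alpha$ \cite{malloy}. They are closed, because $\rho_{\phat}$ is upper semicontinuous.

\begin{defi}(Continuity region \cite{lin22})
Consider the interior points of $\Delta_k$ at which no other outcome has the same probability as $\phat$. The connected components of this set are the continuity regions of $\phat$.
\end{defi}

Our observation is $\phat_0=(0,\dots,0,1)$, and we write $\rho$ for its $p$-value. We identify an outcome with its vector $y$ of counts in the first $k-1$ categories, so that $\phat_0$ is $y=0$. The following form of the multinomial formula rescales the coordinates used in \cite{lin22,lin26}.

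\begin{obs}\label{obs:theta}(Log-odds coordinates)
Let $\theta_j=\log(np_j/p_k)$ for $j<k$, and put
\[
\delta(j)=-\log(1-j/n),\qquad b(j)=\sum_{i=0}^{j-1}\delta(i).
\]
Then $\PP_p(0)=(1+\frac1n\sum_je^{\theta_j})^{-n}$ and, for $|y|\le n$,
\begin{equation}\label{eq:ratio}
\PP_p(y)=\PP_p(0)\exp\big(\langle y,\theta\rangle-\log y!-b(|y|)\big).
\end{equation}
The sequence $b$ is convex and nondecreasing, $b(0)=b(1)=0$, and $b(j)=O(1/n)$ for fixed $j$.
\end{obs}

\section{Universality of the Minimum Volume Confidence Sets}\label{sec:main}
A \emph{smooth domain} in $\R^d$ is a compact, connected, $d$-dimensional smooth submanifold with boundary.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^d$ be a smooth domain, let $\epsilon>0$, and let $I\subset(0,1)$ be a nonempty open interval. There is a $k$ such that, for every sufficiently large $n$, there is a nonempty open interval $I_n\subset I$ with the following property. For every $\alpha\in I_n$, the set $\C^\star_\alpha(\phat_0)$ has a connected component $K$ such that:
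\begin{enumerate}
\item[(a)] $K$ is homotopy equivalent to $\Omega$;
\item[(b)] after a translation and a dilation, the projection of $K$ onto $(p_1,\dots,p_d)$ is within Hausdorff distance $\epsilon$ of $\Omega$;
\item[(c)] $K$ is the closure of its interior, lies in the closure of a single continuity region, and has diameter $O(n^{-2})$.
\end{enumerate}
\end{thm}

We first encode $\Omega$ in a polytope $P$. We then choose a point $\theta^\circ$ at which a controlled family of outcomes ties with $\phat_0$ in the limit $n\to\infty$. For finite $n$, the term $b(|y|)$ in \eqref{eq:ratio} moves the corresponding walls slightly, and a small copy of $P$ opens up between them. Finally we compute the $p$-value near this copy. The parameters are fixed in the order $P$, $L$, $B$, $n$, where $L$ and $B$ are large integers introduced below.

\subsection{Encoding a Shape in a Polytope}
Let $r=d+2$ and $H=\{h\in\R^r:\sum_ih_i=0\}$. A set or function is \emph{symmetric} if it is invariant under permutations of these $r$ coordinates. The first lemma cuts $\Omega$ out of a nearly round polytope by removing a nearly round ball. It is a stable variant of the familiar correspondence between polytopes and unions of balls (see \cite{edelsbrunner}), and is proved in Appendix \ref{app:poly}.

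\begin{lem}\label{lem:poly}
There are a finite symmetric set $V\subset H\cap\mathbb{Z}^r\setminus\{0\}$, an integer $q\ge1$ and $\tau_0\in(0,1)$ such that
\[
P=\{h\in H:\langle v,h\rangle\le q\text{ for all }v\in V\}
\]
is a polytope with the following properties.
\begin{enumerate}
\item[(i)] $\|v\|\,\|h\|\le\sqrt2\,q$ for all $v\in V$ and $h\in P$.
\item[(ii)] Let $G_n:H\to\R$ be smooth functions with $G_n(0)=0$ and $\nabla G_n(0)=0$, whose Hessians tend to twice the identity uniformly on $P$. For all large $n$ and all $\tau$ with $|\tau-1|<\tau_0$, the set
\[
E=\{h\in P:G_n(h)\ge\tau\}
\]
is the closure of $\{h\in P:G_n(h)>\tau\}$. It has $r!$ components, each homotopy equivalent to $\Omega$. After a translation and a dilation independent of $n$ and $\tau$, the projection of one component onto $(h_1,\dots,h_d)$ is within Hausdorff distance $\epsilon/2$ of $\Omega$.
\end{enumerate}
\end{lem}

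The normals of $P$ will be recognized by their factorials. For a positive integer $L$, and $v\in H\cap\mathbb{Z}^r$ with all $v_i\ge-L$, let
\[
R(v)=\prod_{i=1}^r\frac{(L+v_i)!}{L!}.
\]
We take $L$ larger than every $|v_i|$ with $v\in V$, and put $\Lambda=\sum_{v\in V}\log R(v)$.

\begin{lem}\label{lem:fact}
We have $R(v)>1$ for $v\ne0$, and $\Lambda=O(1/L)$. Moreover, the following holds for all large $L$. Whenever $R(v)=\prod_{w\in W}R(w)$ with $W\subset V$, we have
\[
\|v\|^2=\sum_{w\in W}\|w\|^2,
\]
and if $|W|=1$ then $v\in V$.
\end{lem}
\begin{proof}
Since $\sum_iv_i=0$, we may divide the $i$th factor of $R(v)$ by $L^{v_i}$. The new factor is at least $1$ if $v_i\le0$, and at least $(1+1/L)^{v_i}$ if $v_i>0$. Hence
\begin{equation}\label{eq:Rlow}
\log R(v)\ge\frac1{4L}\sum_i|v_i|.
\end{equation}
For fixed $v$, expanding the same factors gives
\begin{equation}\label{eq:Rasy}
\log R(v)=\frac{\|v\|^2}{2L}+O(L^{-2}).
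\end{equation}
This proves the first sentence.

If $R(v)=\prod_WR(w)$, then $\log R(v)\le\Lambda$, so \eqref{eq:Rlow} confines $v$ to a finite set independent of $L$. There are thus finitely many candidate equations, each between rational functions of $L$. When $L$ is large, any of them that holds at $L$ holds identically, and \eqref{eq:Rasy} gives the formula for $\|v\|^2$. As a rational function, $R(v)$ has a zero of order $\#\{i:v_i\ge j\}$ at $L=-j$ for $j\ge1$, and a pole of order $\#\{i:v_i<-j\}$ at $L=j$ for $j\ge0$. It therefore determines $v$ up to a permutation. The last claim follows because $V$ is symmetric.
\end{proof}

\subsection{Identifying the Tied Outcomes}
Let $\nu(x)$ denote the exponent of $2$ in a positive rational $x$. Define
\[
U=rL,\qquad c=U-r\nu(L!),\qquad Z=2^c(L!)^r.
\]
Then $1\le c\le U$ and $\nu(Z)=U$. Among the integers congruent to $1$ modulo $U$, let $s$ be one nearest to $\log Z/\log(5/2)$, and put $\beta=Z^{1/s}$. As $L\to\infty$ we have $(\log Z)/U\to\infty$, so $s/U\to\infty$ and $\beta\to5/2$. Fix $L$ so large that Lemma \ref{lem:fact} applies and
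\[
\Lambda<1/8,\qquad s\ge3U,\qquad 2.4\le\beta\le2.6.
\]
Let $B>s$ be an integer with $B\equiv c+1\pmod U$, and put
\[
\omega=\log(\beta^2/2)>0,\qquad\varphi=\frac{r\log L!-B\omega}{U}.
\]
We take $B$ large enough that $\varphi<-1$. One more integer $B'$ is chosen in Lemma \ref{lem:poisson}. The first $k-1$ categories form four blocks, and the base point $\theta^\circ$ is as follows.

\begin{center}
\begin{tabular}{lccc}
\hline
Block & Categories & Counts & Entries of $\theta^\circ$\\
\hline
shape & $r$ & $u$ & $\varphi$\\
selector & one for each $v\in V$ & $a$ & $\log R(v)$\\
booster & $B$ & $z$ & $\log\beta$\\
ballast & $B'$ & $t$ & $0$\\
\hline
\end{tabular}
\end{center}

The shape block carries the polytope, and we regard $H$ as a subspace of its coordinates. The selectors pick out the facets. The boosters allow outcomes that use the very rare shape categories to tie with $\phat_0$. The ballast sets the confidence level.

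\begin{defi}(Score; tie)
The score of $y=(u,a,z,t)$ is
\[
S(y)=\langle y,\theta^\circ\rangle-\log y!.
\]
Let $A=\{y:S(y)>0\}$ and $T=\{y\ne0:S(y)=0\}$. The elements of $T$ are called ties. Both sets are finite and independent of $n$.
\end{defi}

\begin{lem}\label{lem:ties}
Every tie is of one of three kinds:
\begin{enumerate}
\item $u=0$, $a=0$ and $z=0$;
\item $u=0$ and $|z|\ge s$;
\item $u=L\one+v$ with $v\in H$, $a$ is the indicator of a set $W\subset V$ with $R(v)=\prod_{w\in W}R(w)$, $z=2\cdot\one$, and $t\in\{0,1\}^{B'}$.
\end{enumerate}
Conversely, every vector of the third kind is a tie.
\end{lem}
\begin{proof}
If $S(y)=0$, then $|u|\varphi+|z|\log\beta=\log x$ for the positive rational $x=y!/\prod_vR(v)^{a_v}$. Multiplying by $sU$ and exponentiating,
\[
\Big(\big((L!)^r2^B\big)^sZ^{-2B}\Big)^{|u|}Z^{U|z|}=x^{sU}.
\]
Comparing exponents of $2$ gives
\begin{equation}\label{eq:val}
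|u|\big(s(U-c+B)-2BU\big)+U^2|z|=sU\nu(x).
\end{equation}
The coefficient of $|u|$ is $1$ modulo $U$, so $U$ divides $|u|$.

The score is a sum of one concave term for each category. The term of the selector $v$ is at most $\log R(v)$, a booster term is at most $\omega$, and a ballast term is at most $0$. Call a count \emph{wasteful} if $a_v\ge2$, $z_j\ne2$ or $t_j\ge2$. A wasteful count puts its term more than $1/8$ below the stated maximum, because $\log(2/R(v))$, $\log(\beta/2)$, $\log(3/\beta)$ and $\log2$ all exceed $1/8$.

Suppose $u=0$. Since $s$ and $U$ are coprime, \eqref{eq:val} shows that $s$ divides $|z|$. So either $y$ is of the second kind, or $z=0$. In the latter case no selector or ballast count is wasteful, because $\Lambda<1/8$. Then $0=S(y)=\sum_va_v\log R(v)$, which forces $a=0$.

Suppose $|u|>U$. Since $R\ge1$, we have $u!\ge(L!)^r$. Thus
\[
S(y)\le(U+1)\varphi-r\log L!+B\omega+\Lambda=\varphi+\Lambda<0,
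\]
and $y$ is not a tie.

Finally suppose $|u|=U$, and write $u=L\one+v$. The shape block contributes $-B\omega-\log R(v)\le-B\omega$, and the other blocks contribute at most $B\omega+\Lambda$. Hence a tie has no wasteful count. When no count is wasteful, $a$ is the indicator of a set $W$, and $S(y)=\sum_{w\in W}\log R(w)-\log R(v)$. This gives the third kind and the converse.
\end{proof}

\subsection{Identifying a Face of a Continuity Region}
For $v\in V\cup\{0\}$, let $z^v$ be the booster vector with entries $L+v_1,\dots,L+v_r$, followed by $c$ twos, $s-U-2c$ ones, and zeros. It has a zero entry because $B>s$, and
\[
|z^v|=s,\qquad z^v!=Z\,R(v).
\]

\begin{defi}(Pins)
The set $T_0$ of pins consists of:
\begin{itemize}
\item the unit vectors of the ballast block;
\item $(0,0,z,0)$ for every rearrangement $z$ of $z^0$;
\item $(0,e_v,z,0)$ for every $v\in V$ and every rearrangement $z$ of $z^v$;
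\item the vector $y^*=(L\one,0,2\cdot\one,0)$.
\end{itemize}
\end{defi}

Every pin is a tie, by $\beta^s=Z$ and the choice of $\varphi$. From now on $n>|y|$ for all $y\in A\cup T$, and we use the coordinates $\xi=\theta-\theta^\circ$. By \eqref{eq:ratio}, the parameters at which no tie is more likely than $\phat_0$ form the polyhedron
\[
Q_n=\{\xi:\langle y,\xi\rangle\le b(|y|)\text{ for all }y\in T\}.
\]
Its interior is nonempty, since the normals are nonnegative. Let $F_n$ be the face of $Q_n$ on which equality holds for every pin.

\begin{lem}\label{lem:face}
Let $J=|y^*|=U+2B$ and
\[
D_n=\frac{\delta(J)-\delta(s)}q\sim\frac{J-s}{qn}.
\]
Then $F_n=\xi_n+D_nP$, for a point $\xi_n=O(1/n)$ whose shape coordinates are all equal.
\end{lem}
\begin{proof}
We solve the pin equations in the order listed. The ballast coordinates equal $b(1)=0$. Since $z^0$ is not constant, its rearrangements force all booster coordinates to be equal, and their value is $b(s)/s$. Each selector coordinate then equals $b(s+1)-b(s)=\delta(s)$. Finally, $y^*$ fixes the sum of the shape coordinates. The solution set is therefore $\xi_n+H$, with $\xi_n$ as claimed.

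Take $\xi=\xi_n+h$ with $h\in H$, and consider the constraint of each tie. For the first kind, $\langle y,\xi\rangle=0\le b(|y|)$. For the second kind, convexity of $b$ and $|z|\ge s$ give
\begin{align*}
\langle y,\xi\rangle&=|z|\,b(s)/s+|a|\,\delta(s)\\
&\le b(|z|)+|a|\,\delta(|z|)\le b(|y|).
\end{align*}
For the third kind, the constraint is strongest when $t=0$, where it reads
\begin{equation}\label{eq:third}
\langle v,h\rangle\le b(J+|W|)-b(J)-|W|\,\delta(s).
\end{equation}
If $W=\emptyset$, then $v=0$ and \eqref{eq:third} holds. If $|W|=1$, the right side is $qD_n$, and by Lemma \ref{lem:fact} the vector $v$ ranges over exactly $V$. These constraints say that $h\in D_nP$.

The constraints with $|W|\ge2$ are redundant. Their right side is at least $|W|qD_n$, while for $h\in D_nP$, Lemmas \ref{lem:fact} and \ref{lem:poly}(i) give
\[
\langle v,h\rangle\le\sqrt{|W|}\,\max_{w\in V}\|w\|\,\|h\|\le\sqrt{2|W|}\,qD_n.\qedhere
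\]
\end{proof}

\subsection{Isolating the Component}
Let $f_n(\xi)=1-\PP_p(A)$, where $p$ has coordinates $\theta^\circ+\xi$. By Obs. \ref{obs:theta}, $f_n$ converges with all derivatives, uniformly on bounded sets, to
\[
f(\xi)=1-\PP(Y\in A),
\]
where the $Y_j$ are independent Poisson variables with means $\exp(\theta_j^\circ+\xi_j)$. Both $f_n$ and $f$ are symmetric in the shape coordinates. The next lemma is proved in Appendix \ref{app:poisson}.

\begin{lem}\label{lem:poisson}
The integers $B$ and $B'$ can be chosen so that:
\begin{enumerate}
\item[(i)] $f(0)\in I$;
\item[(ii)] $g:=\nabla f(0)=\sum_{y\in T_0}\mu_yy$, with every $\mu_y>0$;
\item[(iii)] the Hessian of $f$ at $0$, restricted to $H$, is $\kappa$ times the identity, with $\kappa>0$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $B$ and $B'$ as in Lemma \ref{lem:poisson}, so that $k=r+|V|+B+B'+1$. Only $n$ varies from here on. Define
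\[
I_n=\{f_n(\xi_n)+\tfrac12\tau\kappa D_n^2:\ |\tau-1|<\tau_0\}.
\]
These intervals shrink to $f(0)$, so $I_n\subset I$ for large $n$. Let $\alpha\in I_n$ correspond to $\tau$. All estimates below are uniform in $\tau$.

\emph{Step 1: near $\theta^\circ$, the MVC lies in $Q_n$.} Only finitely many $y$ satisfy $S(y)+\langle y,\xi\rangle\ge0$ for some $\|\xi\|\le1$. So there is a closed ball $\mathcal N$ about $0$, of radius at most $1$, on which the following holds for all large $n$. The outcomes in $A$ are strictly more likely than $\phat_0$, and those outside $A\cup T\cup\{0\}$ are strictly less likely. Hence
\[
\rho=f_n\ \text{ on }\mathcal N\cap Q_n,\qquad\rho\le f_n-\PP_p(0)\ \text{ on }\mathcal N\setminus Q_n.
\]
On the unit ball, $\PP_p(0)\ge\exp(-\sum_je^{\theta_j})\ge c_0$ for a constant $c_0>0$. Shrink $\mathcal N$ so that $f\le f(0)+c_0/2$ on it. For large $n$, we then have $\rho<\alpha$ on $\mathcal N\setminus Q_n$. The part of the MVC in $\mathcal N$ is therefore the compact set
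\[
M_n=\{\xi\in\mathcal N\cap Q_n:f_n(\xi)\ge\alpha\}.
\]

\emph{Step 2: retraction onto the face.} We use Hoffman's bound \cite{hoffman}: the distance from a point to the solution set of a feasible system of linear inequalities is at most a constant times the largest violation, and the constant depends only on the coefficient matrix. The matrix defining $F_n$ does not depend on $n$.

Let $\Pi(\xi)$ be the point of $F_n$ nearest to $\xi$. For $\xi\in Q_n$, only the pin equations can be violated. So Lemma \ref{lem:poisson}(ii) gives
\begin{align*}
\langle g,\Pi(\xi)-\xi\rangle&=\sum_{y\in T_0}\mu_y\big(b(|y|)-\langle y,\xi\rangle\big)\\
&\ge2c_1\|\Pi(\xi)-\xi\|
\end{align*}
for a constant $c_1>0$. Shrink $\mathcal N$ again, so that $\|\nabla f_n-g\|\le c_1$ on $\mathcal N$ for large $n$. By Lemma \ref{lem:face}, $F_n\subset\mathcal N$ for large $n$. Thus, for $\xi\in M_n$, the segment from $\xi$ to $\Pi(\xi)$ lies in $\mathcal N\cap Q_n$, and $f_n$ increases along it at rate at least $c_1$. Moving along these segments is a deformation retraction of $M_n$ onto $M_n\cap F_n$, and
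\begin{equation}\label{eq:thin}
\|\xi-\Pi(\xi)\|\le\big(\max_{F_n}f_n-\alpha\big)/c_1.
\end{equation}

\emph{Step 3: the $p$-value on the face.} For $h\in H$, let
\[
G_n(h)=\frac{2}{\kappa D_n^2}\big(f_n(\xi_n+D_nh)-f_n(\xi_n)\big).
\]
This function is symmetric, so its gradient on $H$ vanishes exactly at the point $0$. By Lemma \ref{lem:poisson}(iii), its Hessian tends to twice the identity uniformly on $P$. Hence Lemma \ref{lem:poly}(ii) applies, and
\[
M_n\cap F_n=\xi_n+D_nE.
\]
Since $G_n$ is bounded on $P$, the right side of \eqref{eq:thin} is $O(n^{-2})$. It follows that $M_n$ is within $O(1/n)$ of $0$, so it lies in the interior of $\mathcal N$. It is therefore both open and closed in the MVC, and its components are components of the MVC. Let $K$ be the one that retracts onto the component of $E$ singled out in Lemma \ref{lem:poly}(ii). This proves (a).

\emph{Step 4: shape and size.} We have $p_j=p_ke^{\theta_j}/n$ for $j<k$, and $\log p_k$ varies by $O(n^{-2})$ within distance $O(1/n)$ of $\xi_n$. So $K$ has diameter $O(n^{-2})$ in $\Delta_k$. Let $\bar p$ be the common probability of the shape categories at $\xi_n$. If $\xi\in K$ and $\Pi(\xi)=\xi_n+D_nh$, then
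\[
\frac{p_i/\bar p-1}{D_n}=h_i+O(1/n),\qquad i\le d.
\]
Together with Lemma \ref{lem:poly}(ii), this proves (b).

The interior of $\mathcal N\cap Q_n$ is nonempty and convex, and no other outcome is as likely as $\phat_0$ at any of its points, except for the outcomes of $A$, which are strictly more likely. It thus lies in one continuity region, whose closure contains $K$. By Step 2 and Lemma \ref{lem:poly}(ii), the points with $f_n>\alpha$ are dense in $M_n$. Each is a limit of interior points of $Q_n$ with $f_n>\alpha$. This proves (c).
\end{proof}

\section{Applications}
\subsection{Homotopy Types and A/B Testing}
\begin{cor}\label{cor:all}
There is a dense $G_\delta$ set of $\alpha\in(0,1)$ such that, at each of these levels, every finite connected simplicial complex is homotopy equivalent to a component of some MVC. The same holds for components of the intersection of the MVCs of two distinct outcomes.
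\end{cor}
\begin{proof}
Embed the complex in some $\R^d$ and let $\Omega$ be a smooth regular neighborhood of it. By Theorem \ref{thm:main}, the levels at which the construction realizes this complex contain a dense open set. There are countably many complexes, so Baire's theorem gives the first claim.

For the second, let $\phat_1$ be obtained from $\phat_0$ by moving one sample to a booster category. Its score is $\log\beta>0$, so it is more likely than $\phat_0$ on $K$. Hence $\rho_{\phat_1}\ge\rho\ge\alpha$ on $K$, and $K$ is a component of $\C^\star_\alpha(\phat_0)\cap\C^\star_\alpha(\phat_1)$.
\end{proof}

This list of homotopy types cannot be enlarged, because an MVC is a compact semialgebraic set and so has a finite triangulation \cite{bpr}. In particular, every finitely presented group is the fundamental group of a component, and the homology of a component can have torsion of any order.

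\subsection{A Limit on Algorithms}
A single MVC can be described completely, since for rational $\alpha$ a triangulation is computable \cite{bpr}. Even so, some basic questions about its geometry have no algorithmic answer.

\begin{cor}
Fix a nonempty open interval $I\subset(0,1)$ with rational endpoints. No algorithm, given $k$, $n$, a rational $\alpha\in I$ and a rational point $p\in\C^\star_\alpha(\phat_0)$, decides whether the component containing $p$ is simply connected.
\end{cor}
\begin{proof}
Let a finite presentation of a group be given. Enumerate all inputs $(k,n,\alpha,p)$. For each, triangulate the component containing $p$ and write down a presentation of its fundamental group. In parallel, search for Tietze transformations that take one of these presentations to the given one. The search halts by Theorem \ref{thm:main}, since $I_n$ and $K$ both contain rational points. An algorithm for the stated problem would thus decide whether a finitely presented group is trivial. This is impossible by the Adian--Rabin theorem \cite{rabin}.
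\end{proof}

\subsection{Other Confidence Sets of Minimum Volume}
At a single level, the minimizer of the total volume need not be unique, as Crow's construction shows. One might hope to avoid our examples by choosing another minimizer. The following elementary argument shows that doing so forfeits nestedness. For Crow's intervals, this loss is known \cite{thulin}.

\begin{prop}\label{prop:nested}
Suppose that $\C_\alpha$ is a confidence set of minimum total volume for every $\alpha\in(0,1)$, and that $\C_\alpha(\phat)\subset\C_{\alpha'}(\phat)$ whenever $\alpha'<\alpha$. Then each $\C_\alpha(\phat)$ differs from $\C^\star_\alpha(\phat)$ by a null set. If also $\C_\alpha(\phat_0)$ is the closure of its interior, then it has the component $K$ of Theorem \ref{thm:main}, for the $k$, $n$ and $\alpha$ of that theorem.
\end{prop}
\begin{proof}
Let $m_j(p)$ be the mass of the $j$ most likely outcomes, and let $j_\alpha(p)$ be the least $j$ with $m_j(p)\ge1-\alpha$. The acceptance set $\mathcal A_\alpha(p)=\{\phat:p\in\C_\alpha(\phat)\}$ has at least $j_\alpha(p)$ elements, and the total volume is $\int|\mathcal A_\alpha(p)|\,dp$.

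For almost every $p$, the outcomes have distinct probabilities and no $m_j(p)$ equals $1-\alpha$. Indeed, the mass of a fixed set of outcomes is a polynomial that equals $0$ or $1$ at a vertex of $\Delta_k$. At such $p$, the MVCs accept exactly the $j_\alpha(p)$ most likely outcomes. Minimality therefore means that $|\mathcal A_\alpha(p)|=j_\alpha(p)$ almost everywhere.

Fix $\alpha$, and take $p$ at which these statements hold for $\alpha$ and for all rational levels. Put $j=j_\alpha(p)$. Choose a rational $\alpha'$ with $1-\alpha<1-\alpha'<m_j(p)$, and with $1-\alpha'$ so close to $m_j(p)$ that only the $j$ most likely outcomes form a $j$-element set of mass at least $1-\alpha'$. Then $\mathcal A_{\alpha'}(p)$ is that set. Its subset $\mathcal A_\alpha(p)$ has the same size, so the two are equal. This proves the first claim.

For the second, note that an open set contained in a closed set up to a null set is contained in it outright. Applying this to the interiors of $\C_\alpha(\phat_0)$ and $K$, and taking closures, gives $K\subset\C_\alpha(\phat_0)\subset\C^\star_\alpha(\phat_0)$.
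\end{proof}

\section{Summary}
The homotopy types of components of minimum volume confidence sets are exactly those of finite connected complexes. Each type already occurs when all samples fall in one category, and it is carried by a single face of a single continuity region. The lower dimensional faces singled out in \cite{lin22} can therefore hold arbitrary topology, although the components built here are very small. Two questions remain: whether every type occurs at every level, for instance at exactly $\alpha=0.05$, and how many categories a given complex requires.

\begin{thebibliography}{99}
\bibitem{lin22} H. Lin, M. Li, D. Pimentel-Alarc\'on, and M. L. Malloy, ``Geometry of the minimum volume confidence sets,'' arXiv:2202.08180, 2022.
\bibitem{sterne} T. E. Sterne, ``Some remarks on confidence or fiducial limits,'' \emph{Biometrika}, vol. 41, pp. 275--278, 1954.
\bibitem{chafai} D. Chafa\"i and D. Concordet, ``Confidence regions for the multinomial parameter with small sample size,'' \emph{J. Amer. Statist. Assoc.}, vol. 104, 2009.
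\bibitem{malloy} M. L. Malloy, A. Tripathy, and R. D. Nowak, ``Optimal confidence regions for the multinomial parameter,'' arXiv:2002.01044, 2020.
\bibitem{thulin} M. Thulin and S. Zwanzig, ``Exact confidence intervals and hypothesis tests for parameters of discrete distributions,'' \emph{Bernoulli}, vol. 23, pp. 479--502, 2017.
\bibitem{dumbgen} L. D\"umbgen, ``Exact confidence bounds in discrete models -- algorithmic aspects of Sterne's method,'' arXiv:2111.12937, 2021.
\bibitem{crow} E. L. Crow, ``Confidence intervals for a proportion,'' \emph{Biometrika}, vol. 43, 1956.
\bibitem{lin26} H. Lin, B. Chen, M. Li, D. Pimentel-Alarc\'on, and M. L. Malloy, ``Exact minimum-volume confidence set intersection for multinomial outcomes,'' arXiv:2601.18145, 2026.
\bibitem{mnev} N. E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346. Springer, 1988.
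\bibitem{edelsbrunner} H. Edelsbrunner, ``The union of balls and its dual shape,'' \emph{Discrete Comput. Geom.}, vol. 13, pp. 415--440, 1995.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, pp. 263--265, 1952.
\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{rabin} M. O. Rabin, ``Recursive unsolvability of group theoretic problems,'' \emph{Ann. of Math.}, vol. 67, pp. 172--194, 1958.
\bibitem{rockafellar} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\end{thebibliography}

\onecolumn
\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:poly}}\label{app:poly}
\emph{Placing $\Omega$ on a sphere.} Let $\mathbb S$ be the unit sphere of $H$, which has dimension $d$, and let $\pi(h)=(h_1,\dots,h_d)$. Choose a point of $\mathbb S$ with distinct coordinates. The kernel of $\pi$ in $H$ is spanned by $e_{r-1}-e_r$, which is not tangent to $\mathbb S$ at this point. So the point has an open neighborhood $O\subset\mathbb S$ on which $\pi$ is a diffeomorphism, and whose $r!$ images under permutations are disjoint. Translate and dilate $\Omega$ so that it lies in $\pi(O)$, scaling $\epsilon$ by the same factor, and let $\widetilde\Omega\subset O$ be its lift.

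Take a smooth function on $O$ that has $0$ as a regular value, is nonnegative exactly on $\widetilde\Omega$, and equals $-1$ outside a compact set. Copy it to the images of $O$ and extend it by $-1$. This gives a smooth symmetric function $\psi$ on $\mathbb S$ for which $\{\psi\ge0\}$ consists of $r!$ disjoint copies of $\Omega$.

\emph{A smooth convex body.} For small $\eta>0$, put
\[
\gamma(h)=\|h\|\big(1-\eta\,\psi(h/\|h\|)\big),\qquad\gamma(0)=0.
\]
On $\mathbb S$, the Hessian of $\gamma$ annihilates the radial direction and is within $O(\eta)$ of the identity on tangent directions. So $\gamma$ is convex, and positive away from $0$. On $\mathbb S$, the function $\chi=\gamma^{-2}$ has $1$ as a regular value, and $\{\chi\ge1\}=\{\psi\ge0\}$.

\emph{Stability.} Measure functions on $\mathbb S$ in the Lipschitz norm, the sum of the supremum norm and the Lipschitz constant. For some $t_0>0$, the normalized gradient flow identifies $\{|\chi-1|\le t_0\}$ with $\{\chi=1\}\times[-t_0,t_0]$, in such a way that $\chi=1+t$. Let $\chi'$ be close to $\chi$. Outside this collar, $\chi'-1$ has the sign of $\chi-1$. Inside it, $\chi'$ is strictly increasing in $t$, and equals $1$ on the graph of a small continuous function.

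Hence, for small $\tau_0$, every $\chi'$ within $3\tau_0$ of $\chi$ has two properties. The set $\{\chi'\ge1\}$ is the closure of $\{\chi'>1\}$. It is also the image of $\{\chi\ge1\}$ under a homeomorphism of $\mathbb S$ that moves each point by at most $\epsilon/4$.

\emph{The polytope.} The function $\gamma$ is the support function of a symmetric convex body in $H$. Approximate this body by the convex hull of a finite symmetric set of nonzero rational points. Write that set as $V/q$ with $V$ integral, and let $\gamma_V(h)=\max_{v\in V}\langle v,h\rangle/q$. Then $P=\{\gamma_V\le1\}$.

As the approximation improves, $\gamma_V\to\gamma$ uniformly on bounded sets. When finite convex functions converge pointwise, their subgradients along a convergent sequence of points approach the subdifferential of the limit function at the limit point \cite[Thm.~24.5]{rockafellar}. Since $\gamma$ is smooth near the compact set $\mathbb S$, the subgradients of $\gamma_V$ converge to $\nabla\gamma$ uniformly on $\mathbb S$. So $\gamma_V\to\gamma$ in the Lipschitz norm on $\mathbb S$. Fix $V$ and $q$ such that $\gamma_V>0$ on $\mathbb S$ and $\gamma_V^{-2}$ is within $\tau_0$ of $\chi$.

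For $v\in V$ and $h\in P$, we have $\|v\|\le q\max_{\mathbb S}\gamma_V$ and $\|h\|\le1/\min_{\mathbb S}\gamma_V$. This gives (i), provided $\eta$ and $\tau_0$ were chosen small.

\emph{Removing the ball.} The hypotheses in (ii) imply that $G_n\to\|\cdot\|^2$ in $C^2(P)$. For large $n$, the function $G_n$ is strictly convex on $P$ with its minimum at $0$, so it increases strictly along rays. Pushing points outward along rays is then a deformation retraction of $E$ onto $E\cap\partial P$. Radial projection identifies $E\cap\partial P$ with $\{\chi_n\ge1\}$, where
\[
\chi_n(x)=G_n\big(x/\gamma_V(x)\big)+1-\tau,\qquad x\in\mathbb S.
\]
For large $n$, this function is within $3\tau_0$ of $\chi$ whenever $|\tau-1|<\tau_0$. So $E$ has $r!$ components, each homotopy equivalent to $\Omega$. Strict increase along rays, together with the first stability property, shows that the points with $G_n>\tau$ are dense in $E$.

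Finally, if $\eta$ and $\tau_0$ are small and $n$ is large, every point of $E$ is within $\epsilon/4$ of its radial projection to $\mathbb S$. One component of $E$ is then within Hausdorff distance $\epsilon/2$ of $\widetilde\Omega$. The map $\pi$ does not increase distances, and (ii) follows. \qed

\subsection{Proof of Lemma \ref{lem:poisson}}\label{app:poisson}
Let the $Y_j$ be independent Poisson variables with means $\lambda_j=\exp(\theta^\circ_j)$. We let $B\to\infty$ in its residue class, keeping $L$, $s$ and $\beta$ fixed. The shape categories then have mean $e^\varphi$, which is exponentially small in $B$. We use the standard identities
\begin{equation}\label{eq:stein}
\mathrm{Cov}\big(N,\phi(N)\big)=\lambda\frac{d}{d\lambda}\EE\,\phi(N)=\lambda\,\EE\big[\phi(N+1)-\phi(N)\big]
\end{equation}
for a Poisson variable $N$ with mean $\lambda$ and a function $\phi$ of polynomial growth.

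\emph{The level.} For such $N$, let $X_\lambda=N\log\lambda-\log N!$ be its contribution to the score. Clearly $m_-:=-\EE X_1>0$. Since $\log j!\le\binom j2\log2$ and $2<\beta<4$,
\[
m_+:=\EE X_\beta\ge\beta\log\beta-\tfrac12\beta^2\log2>0.
\]
Pick $\alpha_0\in I$, let $\zeta$ be the $\alpha_0$-quantile of the standard normal law, and put
\[
\sigma^2=\mathrm{Var}\,X_\beta+\frac{m_+}{m_-}\mathrm{Var}\,X_1,\qquad B'=\Big\lfloor\frac{Bm_++\zeta\sigma\sqrt B}{m_-}\Big\rfloor.
\]
The shape counts are all zero with probability tending to $1$, and the law of the selector counts does not depend on $B$. Let $N_B$ be the total booster count. By the central limit theorem,
\[
\Big(\frac{N_B-B\beta}{\sqrt B},\ \frac{S(Y)}{\sqrt B}\Big)\ \Longrightarrow\ (N_\infty,S_\infty),
\]
a Gaussian pair in which $N_\infty$ is centered and $S_\infty$ has mean $-\zeta\sigma$ and variance $\sigma^2$. Therefore $f(0)=\PP(S(Y)\le0)\to\alpha_0$, which gives (i) for large $B$.

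By \eqref{eq:stein} and Jensen's inequality, with $N$ Poisson of mean $\beta$,
\begin{equation}\label{eq:cov}
\mathrm{Cov}(N_\infty,S_\infty)=\beta\,\EE\log\frac{\beta}{N+1}\le\beta\log\EE\frac\beta{N+1}=\beta\log(1-e^{-\beta})<0.
\end{equation}

\emph{The gradient.} By \eqref{eq:stein},
\begin{equation}\label{eq:grad}
g_j=-\mathrm{Cov}\big(Y_j,1_A(Y)\big)=\lambda_j\big(\PP(Y\in A)-\PP(Y+e_j\in A)\big).
\end{equation}
We first show that every $g_j$ is positive, using the telescoping that makes Sterne's Poisson $p$-value piecewise increasing \cite{dumbgen}. Fix all counts except $Y_j$. The corresponding slice of $A$ is a strict superlevel set of the mass function of $Y_j$, so it is empty or an integer interval $[i_1,i_2]$. A nonempty slice contributes $\PP(Y_j=i_2)-\PP(Y_j=i_1-1)>0$ to the difference in \eqref{eq:grad}. As $A$ is nonempty, we get $0<g_j\le\lambda_j$.

By symmetry, $g$ takes one value $g_{\rm sh}$ on the shape block and one value $g_{\rm bo}$ on the booster block. We have $g_{\rm sh}\le e^\varphi$, and $g_v\le R(v)<2$ for each selector. The variables $(N_B-B\beta)/\sqrt B$ have bounded variance, so they are uniformly integrable. Summing \eqref{eq:grad} over the boosters and using \eqref{eq:cov}, we find
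\[
\sqrt B\,g_{\rm bo}=-\EE\Big[\frac{N_B-B\beta}{\sqrt B}\,1_{\{S(Y)>0\}}\Big]\ \longrightarrow\ -\EE\big[N_\infty1_{\{S_\infty>0\}}\big]>0.
\]

Now assign weights to the pins. Give the ballast pin $e_j$ the weight $g_j$, and give $y^*$ the weight $g_{\rm sh}/L$. For each $v\in V$, divide the weight $g_v$ equally among the pins $(0,e_v,z,0)$. Divide a weight $\mu$ equally among the pins $(0,0,z,0)$. The weighted sum agrees with $g$ outside the booster block. It also agrees on that block if
\[
g_{\rm bo}=\frac{2g_{\rm sh}}L+\frac sB\Big(\mu+\sum_{v\in V}g_v\Big).
\]
The left side is positive and of order $B^{-1/2}$, while the terms on the right that do not involve $\mu$ are $O(1/B)$. So the solution $\mu$ is positive for large $B$, which gives (ii).

\emph{The Hessian.} By symmetry, the Hessian of $f$ at $0$, restricted to $H$, is $\kappa$ times the identity, where $\kappa=\partial_{\xi_1}^2f-\partial_{\xi_1}\partial_{\xi_2}f$. Changing variables to the means,
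\[
\kappa=g_{\rm sh}+e^{2\varphi}\big(\partial_{\lambda_1}^2f-\partial_{\lambda_1}\partial_{\lambda_2}f\big).
\]
By \eqref{eq:stein}, each second derivative here is the expectation of a second difference of an indicator, so its absolute value is at most $2$. Hence
\[
\kappa\ge e^\varphi\big(\PP(Y\in A)-\PP(Y+e_1\in A)-4e^\varphi\big).
\]
We have $S(Y+e_1)\le S(Y)+\varphi$ and $\varphi/\sqrt B\to-\infty$, so $\PP(Y+e_1\in A)\to0$. The expression in parentheses therefore tends to $1-\alpha_0>0$, which gives (iii) for large $B$. \qed

\end{document}
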